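\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SR}{\mathcal{S}_{\mathrm{RoM}}}
\newcommand{\SF}{\mathcal{S}_{\mathrm{FoM}}}
\newcommand{\md}{\,\mathrm{d}}

\title{An Exact Rate Condition for Robust Layered Safety on Regular Compact Safe Sets via Recurrent Tracking Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the safety of a reduced-order model (RoM) transfers robustly to a full-order model (FoM) that tracks it. The recurrent barrier construction of Liu and Mallada requires a uniform tracking rate $\beta$ larger than a uniform barrier rate $\alpha$. We replace this requirement with a finite-horizon recurrence condition weighted by the local barrier rate, and recover their theorem as a special case. We then prove a converse, assuming that the safe set is compact with regular boundary, that perfect tracking is invariant and exponentially stable, and that the closed loop is $C^2$ near the orbits contained in the boundary. Three properties are equivalent: every interior state with perfect tracking is robustly safe; the norm of the tracking state satisfies the weighted recurrence condition; and the tracking exponent exceeds the barrier exponent for each ergodic measure on the boundary. Robustness refers to small initial errors and to model errors that are small relative to the tracking state. When these properties hold, a finite-horizon test accepts exactly the robustly safe states among those whose tracking state tends to zero.
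\end{abstract}

\section{Introduction}
Control Barrier Functions (CBFs) turn a safety specification into an inequality on the input~\cite{ames2019}, but they are hard to find for high-order systems. Layered control avoids this search. A CBF is designed for a reduced-order model (RoM), and a low-level controller makes the full-order model (FoM) follow the resulting safe reference. One must then decide whether the tracking transient can consume the clearance that the RoM leaves.

The standard answer compares two rates. If the barrier decays no faster than $e^{-\alpha t}$ and a tracking Lyapunov function $V$ decays at a rate $\beta>\alpha$, then a linear combination of the two certifies the FoM~\cite{molnar2022}. This idea has been extended to simulation functions~\cite{cohen2024}, predictive margins~\cite{compton2024}, nonlinear margins~\cite{bousias2026}, categorical composition~\cite{ames2026}, and quadrotor-like underactuated systems~\cite{desa2026}. Singular perturbations offer a related route~\cite{digregorio2026}. Closest to this paper, Liu and Mallada~\cite{liu2025rtf} use recurrence~\cite{siegelmann2026,liu2025rcbf} to drop the monotonicity of $V$. Their Recurrent Tracking Functions (RTFs) still require $\beta>\alpha$, together with an exponential bound on the tracking error at all times.

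These results give sufficient conditions, so they do not tell us whether a closed loop that violates them is unsafe or only lacks a better certificate. Converse barrier theorems such as~\cite{ratschan2018,maghenem2022} do not answer this either. They concern perturbations that do not vanish, whereas a safety filter may drive the clearance to zero, and they do not produce a certificate of layered form.

We show that the comparison that matters is between \emph{averaged} rates, taken along the \emph{same} motion, and only for motions that stay on the boundary of the safe set forever. Our contributions are the following.
\begin{enumerate}
\item \textbf{Weighted recurrence:} A finite-horizon condition, weighted by a state-dependent barrier rate, yields a recurrent CBF with an explicit gain and a safe superlevel set (Theorem~\ref{thm:construction}). This contains the construction and safety theorems of~\cite{liu2025rtf}, with a certified set at least as large.
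\item \textbf{Necessity and sufficiency:} Suppose that the safe set is compact with regular boundary, that perfect tracking is invariant and exponentially stable at some rate, and that the closed loop is $C^2$ near the boundary orbits. Then weighted recurrence of a norm is equivalent to robust safety of all interior states with perfect tracking, and to a strict inequality of exponents for each ergodic boundary measure (Theorem~\ref{thm:exact}). Robustness is measured relative to the tracking state (Definition~\ref{def:robust}).
\item \textbf{Exact safe set:} When these equivalent conditions hold, a state whose tracking state tends to zero is robustly safe if and only if its trajectory keeps positive clearance until the recurrent CBF becomes positive (Theorem~\ref{thm:set}).
\end{enumerate}
To our knowledge, Theorem~\ref{thm:exact} is the first necessary and sufficient rate condition for this safety transfer problem.

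Several ideas come from earlier work. The proof of Theorem~\ref{thm:construction} adapts the integrating-factor estimate of~\cite{liu2025rtf} and the chaining of returns in~\cite{siegelmann2026}. Testing ergodic measures on a boundary, and using stable manifolds for necessity, come from the theory of robust permanence in ecology~\cite{schreiber2000,hofbauer2010}. There the boundary is invariant and the goal is to be repelled by it. Here trajectories may converge to the boundary, and the tracking error may push them across it. The principle that robustness forces a gap between rates also appears in~\cite{mane1978}, and enlarging a certified set by finite rollouts is the idea of backup CBFs~\cite{chen2021}.

\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes the setting and recalls the result of~\cite{liu2025rtf}. Section~\ref{sec:main} states our results, Section~\ref{sec:case} works out two examples, and Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in the Appendix.

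\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{Layered Control System}
Throughout, $\|\cdot\|$ denotes the Euclidean norm or its induced matrix norm.

\begin{definition}[Layered Closed Loop]
The RoM $\dot z=f(z,v)$ under the feedback $v=k(z)$ is
\begin{equation}\label{eq:rom}
\dot z=g(z):=f(z,k(z)),\qquad z\in\R^n,
\end{equation}
where $g$ is locally Lipschitz with flow $\psi_t$. The FoM, with its tracking controller and the reference $k$ in the loop, is the well-posed and forward complete system
\begin{equation}\label{eq:fom}
\dot x=F(x),\qquad x\in\R^N.
\end{equation}
A $C^1$ map $\Pi:\R^N\to\R^n$ links the two. Along a curve $x(\cdot)$ we write $z(t)=\Pi(x(t))$ and call $q(t):=\dot z(t)-g(z(t))$ the tracking error.
\end{definition}

The error $q$ is denoted by $\dot e$ in~\cite{liu2025rtf}. We write $x_0,z_0,q_0$ for initial values.

\subsection{Problem Statement}
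Given a $C^1$ function $h:\R^n\to\R$, the safe sets of the two layers are
\[
\SR:=\{z: h(z)\ge0\},\qquad \SF:=\Pi^{-1}(\SR).
\]
A curve is \emph{safe} if it stays in $\SF$. For a continuous $V:\R^N\to\R_{\ge0}$ and a gain $\alpha_e>0$, let
\begin{equation}\label{eq:hV}
h_V(x):=\alpha_e h(\Pi(x))-V(x).
\end{equation}

\noindent\textbf{Problem.} Characterize the closed loops whose safety can be certified by a function of the form~\eqref{eq:hV}, and the initial states that such a function can certify.

\subsection{Control Barrier Functions for the RoM}
We assume that $k$ enforces the usual linear CBF inequality.

\begin{assumption}[Safe RoM]\label{ass:cbf}
The set $\SR$ is nonempty and forward invariant for~\eqref{eq:rom}. There are $\alpha,C_h>0$ such that $\nabla h^\top g\ge-\alpha h$ and $\|\nabla h\|\le C_h$ on $\SR$.
\end{assumption}

The constant $\alpha$ is a worst case over the whole safe set. We will use a local version of it.

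\begin{definition}[Rate Function]
A rate function is a continuous $\rho:\R^n\to(-\infty,\alpha]$ such that $\nabla h^\top g\ge-\rho h$ on $\SR$. Along a curve $x(\cdot)$, its integral is denoted by $A(t):=\int_0^t\rho(z(s))\md s$.
\end{definition}

\subsection{Recurrent Barrier and Tracking Functions}
We use the closed-loop form of the notion introduced in~\cite{liu2025rcbf}.

\begin{definition}[Recurrent CBF]
A continuous $h^r:\R^N\to\R$ is a recurrent CBF (RCBF) over a set $S$, with horizon $\tau>0$, if every trajectory from $S$ has a time $t\in(0,\tau]$ with
\[
x(t)\in S,\qquad e^{\alpha t}h^r(x(t))\ge h^r(x_0).
\]
The set $S$ is $\tau$-recurrent if every trajectory from $S$ visits $S$ during each interval $(T,T+\tau]$, $T\ge0$.
\end{definition}

In this notation, the result that we improve reads as follows.

\begin{theorem}[{\cite[Theorems 3 and 4]{liu2025rtf}}]\label{thm:LM}
Let Assumption~\ref{ass:cbf} hold. Let $S$ be the closed set of states whose pair $(z,q)$ lies in a given compact set, and let $V$ be a continuous function of this pair with $a_1\|q\|\le V\le a_2\|q\|$ on $S$, where $0<a_1\le a_2$. Suppose that every trajectory from $S$ satisfies
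\begin{equation}\label{eq:envelope}
\|q(t)\|\le M_0e^{-\beta t}\|q_0\|,\qquad t\ge0,
\end{equation}
and has a time $t\in(0,\tau]$ with $x(t)\in S$ and $e^{\beta t}V(x(t))\le V(x_0)$. If $\beta>\alpha$ and $\alpha_e=a_1^2(\beta-\alpha)/(a_2C_hM_0)$, then $h_V$ is an RCBF over $\{x\in S:h_V(x)\ge0\}$. This set is $\tau$-recurrent, and trajectories from it are safe.
\end{theorem}

\section{Layered Safety-Critical Control via Weighted Recurrence}\label{sec:main}
We first describe the setting of the converse and define weighted RTFs. We then show that they are sufficient in general and necessary in that setting.

\subsection{Ideal Tracking}
The two assumptions of this subsection are not needed for the construction in Theorem~\ref{thm:construction}.

\begin{assumption}[Stable Tracking]\label{ass:track}
The state is $x=(z,y)$ with $\Pi(x)=z$, the field $F$ is locally Lipschitz, and~\eqref{eq:fom} reads
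\begin{equation}\label{eq:coordinates}
\dot z=g(z)+Q(z,y)y,\qquad \dot y=B(z,y)y,
\end{equation}
with continuous matrices $Q$ and $B$. For some $M_0,\beta_0>0$, the transition matrix $\Phi_t(z)$ of $\dot Y=B(\psi_tz,0)Y$ satisfies $\|\Phi_t(z)\|\le M_0e^{-\beta_0t}$ for all $z\in\SR$ and $t\ge0$.
\end{assumption}

We call $y$ the \emph{tracking state}. No relation between $\beta_0$ and $\alpha$ is imposed. For a $C^1$ closed loop with state $(z,q)$, the bound~\eqref{eq:envelope} near $\SR\times\{0\}$ implies Assumption~\ref{ass:track} with $y=q$, by linearization. In general $y$ may also contain higher-order errors. Then $q_0=0$ need not imply $q\equiv0$, so~\eqref{eq:envelope} may fail.

Let $\Gamma$ be the set of points whose entire RoM orbit lies in the boundary:
\[
\Gamma:=\{p:\psi_tp\in\partial\SR\text{ for all }t\in\R\}.
\]

\begin{assumption}[Regularity]\label{ass:reg}
The set $\SR$ is compact, $h$ is $C^2$ with $\nabla h\neq0$ on $\{h=0\}$, and $F$ is $C^2$ near $\Gamma\times\{0\}$.
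\end{assumption}

The set $\Gamma$ is then compact and invariant, and it may be empty. Since smoothness is required only near $\Gamma$, a safety filter may switch elsewhere.

\begin{definition}[Robust Safety]\label{def:robust}
An $\eta$-solution is a locally absolutely continuous curve with $\|\dot x-F(x)\|\le\eta\|y\|$ almost everywhere. A state $x_0$ is \textbf{robustly safe} if, for some $\eta>0$, every $\eta$-solution that starts within distance $\eta$ of $x_0$ is safe.
\end{definition}

These model errors vanish under perfect tracking, so a robustly safe trajectory may converge to the boundary.

\begin{definition}[Barrier and Tracking Exponents]
For $p\in\Gamma$, let
\[
\rho_\Gamma(p):=-\frac{\nabla(\nabla h^\top g)(p)^\top\nabla h(p)}{\|\nabla h(p)\|^2}.
\]
For a $\psi$-invariant probability measure $\mu$ on $\Gamma$, let
\begin{equation}\label{eq:exponents}
\alpha(\mu):=\int\rho_\Gamma\md\mu,\qquad
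\beta(\mu):=-\lim_{t\to\infty}\frac1t\int\log\|\Phi_t\|\md\mu .
\end{equation}
The second formula also defines $\beta(\mu)$ for invariant probability measures on $\SR$.
\end{definition}

The limit exists by subadditivity, and $\beta(\mu)\ge\beta_0$. By Lemma~\ref{lem:boundary} in the Appendix, $\alpha(\mu)$ is the mean rate at which the RoM contracts the direction normal to the boundary. It is at most $\alpha$ and does not depend on which regular $h$ describes $\SR$. For the Dirac measure at an equilibrium $p$, the number $-\alpha(\mu)$ is the eigenvalue of $Dg(p)$ with left eigenvector $\nabla h(p)$, and $-\beta(\mu)$ is the spectral abscissa of $B(p,0)$.

\subsection{Weighted Recurrent Tracking Function}
Up to time $t$, the reference can shrink the clearance by at most the factor $e^{-A(t)}$. We ask the tracking function to beat this factor recurrently.

\begin{definition}[Weighted RTF]\label{def:wrtf}
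A continuous $V:\R^N\to\R_{\ge0}$ is a \textbf{weighted RTF} over a closed set $S\subseteq\R^N$ if there are a rate function $\rho$ and constants $M,\delta,\tau>0$ such that every trajectory from $S$ has the following properties.
\begin{enumerate}
\item \textbf{Bounded overshoot:} For almost every $t\in[0,\tau]$,
\begin{equation}\label{eq:overshoot}
e^{A(t)+\delta t}\|q(t)\|\le MV(x_0).
\end{equation}
\item \textbf{Weighted $\tau$-recurrence:} For some $t\in(0,\tau]$,
\begin{equation}\label{eq:recurrence}
x(t)\in S,\qquad e^{A(t)+\delta t}V(x(t))\le V(x_0).
\end{equation}
\end{enumerate}
\end{definition}

Both conditions concern only the interval $[0,\tau]$. The first cannot be omitted. For $h(z)=z$ and $\dot z=-z+y_1$, $\dot y_1=y_2$, $\dot y_2=-y_1$, the function $V=|y_1|$ satisfies~\eqref{eq:recurrence} with $S=\R^3$ and $\tau=\pi$, yet every trajectory with $y\neq0$ is unsafe.

\subsection{Safety Assessment}
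Our first result builds an RCBF from a weighted RTF.

\begin{theorem}[Recurrent CBF Construction]\label{thm:construction}
Let Assumption~\ref{ass:cbf} hold, let $V$ be a weighted RTF over $S$, and set
\[
\alpha_e=\frac{\delta}{C_hM},\qquad S_V:=\{x\in S:h_V(x)\ge0\}.
\]
Then $h_V$ is an RCBF over $S_V$ with horizon $\tau$, the set $S_V$ is $\tau$-recurrent, and every trajectory from $S_V$ is safe.

In the coordinates~\eqref{eq:coordinates}, the same conclusions hold for maximal $\eta$-solutions, provided that all of those starting in $S$ exist on $[0,\tau]$ and satisfy~\eqref{eq:overshoot} and~\eqref{eq:recurrence}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:construction}.
\end{proof}

\begin{remark}[Constant Rates]
Under the hypotheses of Theorem~\ref{thm:LM}, Definition~\ref{def:wrtf} holds with $\rho\equiv\alpha$, $\delta=\beta-\alpha$ and $M=M_0/a_1$. This gives $\alpha_e=a_1(\beta-\alpha)/(C_hM_0)$, which is $a_2/a_1$ times the gain of Theorem~\ref{thm:LM}. Increasing $M$ gives every smaller gain, and hence Theorem~\ref{thm:LM} itself.
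\end{remark}

The main result is that this construction, with a norm as the tracking function, succeeds whenever robust safety transfer is possible.

\begin{theorem}[Exact Rate Condition]\label{thm:exact}
Let Assumptions~\ref{ass:cbf}--\ref{ass:reg} hold and let $V=\|y\|$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every state $(z,0)$ with $h(z)>0$ is robustly safe.
\item[(b)] $\beta(\mu)>\alpha(\mu)$ for every ergodic probability measure $\mu$ on $\Gamma$.
\item[(c)] $V$ is a weighted RTF for~\eqref{eq:fom} over a closed set that contains $\{\|y\|\le c\,h(z)\}$ for some $c>0$.
\item[(d)] There are $\eta,\tau>0$ such that, for all sufficiently small $\alpha_e>0$, the function $h_V=\alpha_eh-\|y\|$ is an RCBF over $\{h_V\ge0\}$ with horizon $\tau$ along all maximal $\eta$-solutions, and all $\eta$-solutions from $\{h_V\ge0\}$ are safe.
\end{enumerate}
\end{theorem}
\begin{proof}
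See Appendix~\ref{app:exact}.
\end{proof}

\begin{remark}[Completeness]
Statement (a) refers to no certificate. If $\beta(\mu)\le\alpha(\mu)$ for one ergodic $\mu$, equality included, then some interior state with perfect tracking is not robustly safe. No change of barrier, tracking function or nonlinear margin can certify otherwise. Some robustness is needed for such a converse: if $\nabla h^\top Q\equiv0$, the nominal tracking error does not enter $\dot h$, whatever its rate.
\end{remark}

If the tracker is described by a single rate, we obtain the exact replacement for $\alpha$.

\begin{corollary}[Sharp Threshold]\label{cor:threshold}
Let Assumptions~\ref{ass:cbf}--\ref{ass:reg} hold. Let $\alpha_*\le\alpha$ be the maximum of $\alpha(\mu)$ over ergodic measures on $\Gamma$, with $\alpha_*=-\infty$ if $\Gamma=\emptyset$. If $\beta_0>\alpha_*$, then (a)--(d) hold. If $B\equiv-\beta I$, they hold if and only if $\beta>\alpha_*$.
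\end{corollary}
\begin{proof}
For $\Gamma\ne\emptyset$, the map $\mu\mapsto\alpha(\mu)$ is continuous and affine on the compact convex set of invariant probability measures, so it attains its maximum at an ergodic one. Both claims now follow from (b).
\end{proof}

In particular, if no RoM orbit stays on the boundary forever, any positive tracking rate suffices.

The set $\{h_V\ge0\}$ may be small. The next result shows that nothing is lost when it is used as a terminal set.

\begin{theorem}[Exact Safe Set]\label{thm:set}
Let Assumptions~\ref{ass:cbf}--\ref{ass:reg} and the conditions of Theorem~\ref{thm:exact} hold, and fix $\alpha_e$ as in (d). Let $x(\cdot)$ be a trajectory of~\eqref{eq:fom} with $y(t)\to0$. Then $x_0$ is robustly safe if and only if there is $T\ge0$ such that
\begin{equation}\label{eq:test}
h(z(t))>0\ \text{ for all }t\in[0,T],\qquad h_V(x(T))>0 .
\end{equation}
\end{theorem}
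\begin{proof}
See Appendix~\ref{app:set}.
\end{proof}

For fixed $T$, condition~\eqref{eq:test} is open in $x_0$. Hence $T$ can be bounded uniformly on every compact set of robustly safe states whose tracking states tend to zero.

\subsection{Effect of Disturbances}
Consider now $\dot x=F(x)+d(t)$, where the measurable disturbance $d$ need not vanish with $y$. For small disturbances, input-to-state safety also holds without $\beta>\alpha$.

\begin{corollary}[Local Input-to-State Safety]\label{cor:issf}
Let Assumptions~\ref{ass:cbf}--\ref{ass:reg} and the conditions of Theorem~\ref{thm:exact} hold, and fix $\alpha_e$ as in (d). Suppose that, for some $\alpha'>0$, we have $\nabla h^\top g\ge-\alpha'h$ at all points outside $\SR$ that are close enough to it. Then there are $C,d_0>0$ such that, if $\|d\|_\infty\le d_0$ and $h_V(x_0)\ge0$, then $h(z(t))\ge-C\|d\|_\infty$ for all $t\ge0$.
\end{corollary}
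\begin{proof}
See Appendix~\ref{app:issf}.
\end{proof}

\section{Case Study}\label{sec:case}
Take the planar double integrator $\ddot z=u$ with the RoM $\dot z=v$. With $y=q=\dot z-g(z)$ and a smooth gain $K_D$ that is positive on $\SR$, the controller $u=\frac{\mathrm d}{\mathrm dt}g(z)-K_D(z)y$ gives
\[
\dot z=g(z)+y,\qquad\dot y=-K_D(z)y .
\]
The feedforward term, which the simulation in~\cite{liu2025rtf} omits, makes $y=0$ invariant. Both~\eqref{eq:envelope} and Assumption~\ref{ass:track} require this. The formulas below apply near $\SR$ and may be cut off farther away.

\emph{Obstacle avoidance.} Place a disk of radius $r_0$ at the origin and a goal at $z_g=(D,0)$. Let $\SR=\{r_0\le\|z\|\le r_1\}$ with $r_0<D<r_1$, and let $h=(\|z\|-r_0)(r_1-\|z\|)$. As in~\cite{molnar2022,liu2025rtf}, obtain $g$ by filtering $-K_P(z-z_g)$ through the CBF quadratic program for $\|z\|-r_0$ with rate $\alpha_f>0$. In polar coordinates,
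\[
\dot r=\max\{-K_P(r-D\cos\theta),\,-\alpha_f(r-r_0)\},\qquad r\dot\theta=-K_PD\sin\theta .
\]
The function $\nabla h^\top g$ is Lipschitz and nonnegative on the boundary, so Assumption~\ref{ass:cbf} holds for some $\alpha$. On the outer circle, $\dot r<0$. On the inner circle, an orbit with $\theta\ne\pi$ moves toward $\theta=0$ and leaves once $D\cos\theta>r_0$. Hence $\Gamma$ consists of the deadlock point $p=(-r_0,0)$. Near $p$ the second branch is active, so $g$ is smooth there and $\rho_\Gamma(p)=\alpha_f$. By Theorem~\ref{thm:exact}, statements (a)--(d) hold exactly when
\[
K_D(p)>\alpha_f .
\]
Away from $p$, the tracking gain may be as small as we like.

\emph{A closed loop with no valid pair of uniform rates.} Let $h=(1-\|z\|^2)/2$, so that $\SR$ is the unit disk and $C_h=1$. For any $\kappa>0$, set
\[
g(z)=\kappa z_2\begin{bmatrix}-z_2\\ z_1\end{bmatrix}+m(z)h(z)z,\qquad
m(z)=3+2z_1+\kappa z_2^2,\qquad K_D(z)=4+2z_1 .
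\]
Then $\nabla h^\top g=-\rho h$ with $\rho=m\|z\|^2$. The set $\Gamma$ is the unit circle, on which $\dot\theta=\kappa\sin\theta$. Its ergodic measures are the Dirac measures at $(1,0)$ and $(-1,0)$, where $(\alpha(\mu),\beta(\mu))$ equals $(5,6)$ and $(1,2)$, respectively. Thus (b) holds for every $\kappa$, although $\rho-K_D=\kappa-1$ at $(0,\pm1)$ can be arbitrarily large.

The certificate is explicit. While the FoM stays in the disk,
\[
\rho-K_D=\kappa z_2^2-1-2mh=-1-\dot z_1+y_1-(2-z_1)mh\le-1-\dot z_1+\|y\| .
\]
Let $S=\{\|y\|\le h(z)/16\}$. From $S$ we have $\|y(t)\|\le e^{-2t}/32$, and integration gives
\[
e^{A(t)}\|y(t)\|\le e^{2+1/64}e^{-t}\|y_0\|\le8e^{-t}\|y_0\| .
\]
Take $M=8$, $\delta=1/2$ and $\tau=5$, so that $\alpha_e=1/16$. The first-exit estimate~\eqref{eq:key} in Appendix~\ref{app:construction} shows that the trajectory stays in the disk on $[0,\tau]$ and that $x(\tau)\in S$. So $\|y\|$ is a weighted RTF over $S$, and every trajectory with $\|y_0\|\le(1-\|z_0\|^2)/32$ is safe, for all $\kappa>0$.

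In contrast, Theorem~\ref{thm:LM} cannot cover a neighborhood of all interior states with perfect tracking, whichever $V$ and barrier are used. From $z_0=(-1/2,0)$ and $y_0=(-\varepsilon,0)$ with small $\varepsilon>0$, the trajectory stays on the negative axis with $K_D\le3$. Thus~\eqref{eq:envelope} forces $\beta\le3$. From $(0.9,0)$, the RoM satisfies $1-z_1(t)\le0.1e^{-4t}$. Thus any barrier for the disk that is positive inside, zero on the circle, and has bounded gradient needs $\alpha\ge4$.

\section{Conclusion and Future Work}\label{sec:conclusion}
Weighting the recurrence condition by the local barrier rate removes the requirement $\beta>\alpha$ from the construction of recurrent CBFs. Under Assumptions~\ref{ass:cbf}--\ref{ass:reg}, the weighted condition is also necessary for robust safety of all interior states with perfect tracking. It amounts to $\beta(\mu)>\alpha(\mu)$ for each ergodic measure on the boundary.

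Three questions remain. The constants in Theorem~\ref{thm:exact} come from compactness arguments, and it would be useful to bound them from data. The converse does not cover safe sets with corners or filters that switch on $\Gamma$. Finally, we have no exact condition for trackers that do not keep perfect tracking invariant.

\appendices
\section{Proof of Theorem~\ref{thm:construction}}\label{app:construction}
\begin{proof}
Let $x_0\in S_V$ and $V_0=V(x_0)$, so that $\alpha_eh(z_0)\ge V_0\ge0$. For almost every $t\le\tau$, as long as $z$ has not left $\SR$,
\[
\frac{\mathrm d}{\mathrm dt}\bigl(e^{A}h(z)\bigr)
=e^{A}\bigl(\rho h+\nabla h^\top g+\nabla h^\top q\bigr)
\ge-C_hMe^{-\delta t}V_0 ,
\]
by~\eqref{eq:overshoot}. Integrating and using $\alpha_eC_hM=\delta$ gives
\begin{equation}\label{eq:key}
\alpha_ee^{A(t)}h(z(t))\ge h_V(x_0)+e^{-\delta t}V_0 .
\end{equation}
If $V_0>0$, the right side is positive, so $h(z(t))$ has no first zero in $[0,\tau]$. This step uses~\eqref{eq:overshoot} only before such a zero. If $V_0=0$, then $q=0$ almost everywhere on $[0,\tau]$, so $z$ solves~\eqref{eq:rom} and stays in $\SR$. In both cases the trajectory is safe on $[0,\tau]$, and~\eqref{eq:key} holds there.

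At the time $t$ given by~\eqref{eq:recurrence}, we have $e^{A(t)}V(x(t))\le e^{-\delta t}V_0$. Subtracting this from~\eqref{eq:key} yields
\begin{equation}\label{eq:return}
e^{A(t)}h_V(x(t))\ge h_V(x_0)\ge0 .
\end{equation}
Hence $x(t)\in S_V$. Since $A(t)\le\alpha t$, the RCBF inequality follows.

Let $\mathcal T=\{t\ge0:x(t)\in S_V\}$. This set is closed and contains $0$. Restarting the argument at $t\in\mathcal T$ shows that the solution exists and is safe on $[t,t+\tau]$, and that $\mathcal T$ meets $(t,t+\tau]$. So $\mathcal T$ has no largest element and is unbounded. Given $T\ge0$, restart at the largest element of $\mathcal T\cap[0,T]$. It follows that $\mathcal T$ meets $(T,T+\tau]$ and that $x(T)\in\SF$.

The argument applies verbatim to maximal $\eta$-solutions, since their time shifts are again maximal $\eta$-solutions.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
From here on, Assumptions~\ref{ass:cbf}--\ref{ass:reg} hold and all measures are probability measures. The constant $C$ may change from line to line. We write $\nu=\nabla h/\|\nabla h\|$ on $\partial\SR$, and
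\[
A_\Gamma(t,p):=\int_0^t\rho_\Gamma(\psi_sp)\md s,\qquad
\chi(u):=\limsup_{t\to\infty}\frac1t\log\|u(t)\| .
\]

\subsection{Results From Ergodic Theory}
Besides Birkhoff's theorem, Poincar\'e recurrence and the ergodic decomposition, we use three published results.

\textbf{(E1) Uniform growth rates~\cite{schreiber1998}.} Let $\psi$ be a continuous semiflow on a compact metric space. Let $G(z,t)$ be continuous and real valued, with $G(z,t+s)\le G(z,t)+G(\psi_tz,s)$. Then
\[
\inf_{t>0}\frac1t\max_zG(z,t)=\sup_{\mu\text{ ergodic}}\ \inf_{t>0}\frac1t\int G(\cdot,t)\md\mu .
\]

\textbf{(E2) Oseledets splitting~\cite{oseledets1968,ruelle1979}.} Let $\mu$ be ergodic on $\Gamma$, and consider $\dot u=H(\psi_tp)u$ with a continuous matrix $H$. For $\mu$-almost every $p$, the solution space is a direct sum of subspaces $E_\lambda$, over finitely many exponents $\lambda$ that do not depend on $p$. Every nonzero $u\in E_\lambda$ satisfies $t^{-1}\log\|u(t)\|\to\lambda$ as $t\to\pm\infty$, and
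\[
E_\lambda=\{u:\chi(u)\le\lambda,\ \chi(u(-\,\cdot))\le-\lambda\}.
\]
This set is $\{0\}$ when $\lambda$ is not an exponent. The largest exponent is the limit of $t^{-1}$ times the $\mu$-average of the log-norm of the transition matrix.

We need one consequence. Suppose that a bounded family of surjective linear maps sends the solutions of one such equation to solutions of another. By the displayed description, it sends each $E_\lambda$ into the corresponding space $E'_\lambda$. Since it is surjective and both sums are direct, it sends $E_\lambda$ \emph{onto} $E'_\lambda$.

\textbf{(E3) Pesin--Ruelle stable manifolds~\cite{ruelle1979}.} Let $\varphi$ be a $C^2$ diffeomorphism of a compact manifold with an invariant measure $\mu$. For $\mu$-almost every $p$ and each negative exponent $\lambda$ of $D\varphi$ at $p$, the set
\[
\Bigl\{z:\limsup_{j\to\infty}j^{-1}\log\operatorname{dist}(\varphi^jz,\varphi^jp)\le\lambda\Bigr\}
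\]
is an immersed $C^1$ manifold. Its tangent space at $p$ is the sum of the Oseledets spaces with exponents at most $\lambda$.

\subsection{Three Lemmas}
Define $\bar\rho=-\nabla h^\top g/h$ on $\{h>0\}$, and extend it to $\partial\SR$ by taking upper limits from $\{h>0\}$. Then $\bar\rho:\SR\to[-\infty,\alpha]$ is upper semicontinuous. A continuous $\rho\le\alpha$ is a rate function if and only if $\rho\ge\bar\rho$ on $\SR$.

\begin{lemma}[Boundary Rate]\label{lem:boundary}
For $p\in\Gamma$ and $t\in\R$, we have $\bar\rho(p)=\rho_\Gamma(p)$ and
\begin{equation}\label{eq:normal}
\nabla h(\psi_tp)^\top D\psi_t(p)=e^{-A_\Gamma(t,p)}\nabla h(p)^\top .
\end{equation}
\end{lemma}
\begin{proof}
The function $w=\nabla h^\top g$ is $C^1$ near $\Gamma$, nonnegative on $\partial\SR$, and zero on $\Gamma$. Its tangential derivatives therefore vanish on $\Gamma$, which means that $\nabla w=-\rho_\Gamma\nabla h$ there. If $\dot\xi=Dg(\psi_tp)\xi$, then
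\[
\frac{\mathrm d}{\mathrm dt}(\nabla h^\top\xi)=\nabla w^\top\xi=-\rho_\Gamma\nabla h^\top\xi .
\]
This proves~\eqref{eq:normal}.

Now let $z\to p$ with $h(z)>0$. Let $z'$ be a nearest boundary point, so that $z-z'=\ell\nu(z')$ with $\ell>0$. Then $h(z)=(1+o(1))\ell\|\nabla h(p)\|$ and
\[
w(z)\ge w(z)-w(z')=(-\rho_\Gamma(p)+o(1))\ell\|\nabla h(p)\| .
\]
Equality holds when $z'=p$, that is, along the normal at $p$. Hence $\bar\rho(p)=\rho_\Gamma(p)$.
\end{proof}

Let $\mathcal N_i=\{(z,y):\operatorname{dist}(z,\SR)\le i,\ \|y\|\le1\}$ for $i=1,2$. Let $L$ bound $\|Q\|$, $\|B\|$ and the Lipschitz constant of $F$ on $\mathcal N_2$.

\begin{lemma}[Finite-Horizon Estimates]\label{lem:finite}
For each $T>0$ there are $C_T>0$ and a neighborhood $U$ of $\SR$ with the following property. Let $x(\cdot)$ be a maximal solution of $\dot x=F(x)+d$ with $z_0\in U$ and $\|d\|\le\eta\|y\|+\bar d$, where $\eta\in[0,1]$ and $\bar d\ge0$. If $r:=\|y_0\|+\bar d$ is small enough, then $x(\cdot)$ exists on $[0,T]$, and there
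\begin{align*}
\|y(t)\|,\ \|q(t)\|,\ \|z(t)-\psi_tz_0\|&\le C_Tr,\\
\|y(t)-\Phi_t(z_0)y_0\|&\le C_T(\eta r+\bar d)+o(r).
\end{align*}
The bound on $q$ holds almost everywhere, and the term $o(r)$ is uniform over all such solutions.
\end{lemma}
\begin{proof}
Choose $U$ so that $\psi_tU$ stays within distance $1/2$ of $\SR$ for $t\in[0,T]$. In $\mathcal N_1$, both $\|\dot y\|$ and $\|q\|$ are at most $(L+1)\|y\|+\bar d$. Gr\"onwall's inequality, applied to $y$ and then to $z-\psi_tz_0$, gives the first estimate. For small $r$ it also keeps the solution in $\mathcal N_1$.

The difference $y-\Phi_t(z_0)y_0$ starts at zero and solves the linear equation of Assumption~\ref{ass:track} with a forcing term. This term is the $y$-component of $d$ plus $(B(z,y)-B(\psi_tz_0,0))y$. The latter is $o(r)$ by uniform continuity of $B$, and Gr\"onwall's inequality gives the second estimate.
\end{proof}

\begin{lemma}[Steering]\label{lem:steer}
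Let $c_0=e^{-(L+1)}/(2L+2)$, $\eta\in(0,1]$ and $T\ge1$. Let $x(\cdot)$ be an $(\eta/2)$-solution on $[0,T]$ that lies in $\mathcal N_1$ during $[T-1,T]$. For each unit vector $v\in\R^n$, there is an $\eta$-solution with the same initial state that ends at $x(T)-c_0\eta\|y(T)\|(v,0)$.
\end{lemma}
\begin{proof}
Put $s=c_0\eta\|y(T)\|\le1$ and $\tilde x(t)=x(t)-s\max\{t-T+1,0\}(v,0)$. This leaves $y$ unchanged. On $[T-1,T]$, it changes $\dot x-F(x)$ by at most $(1+L)s$. There $\|\dot y\|\le(L+1)\|y\|$, so $\|y(t)\|\ge e^{-(L+1)}\|y(T)\|$. Hence $(1+L)s\le(\eta/2)\|y(t)\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Statement (d) implies (a), because each $(z,0)$ with $h(z)>0$ is interior to $\{h_V\ge0\}$. We prove that (b) implies (c) and (d), that (c) implies (b), and that (a) implies (b).

\begin{proof}[Proof that (b) implies (c) and (d)]
\emph{Step 1: all invariant measures.} For an invariant measure $\mu$ on $\SR$, let
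\[
\Lambda(\mu)=\int\bar\rho\md\mu-\beta(\mu)\in[-\infty,\infty).
\]
We claim that $\Lambda(\mu)<0$. Both terms respect the ergodic decomposition, the second by dominated convergence in~\eqref{eq:exponents}. So we may assume that $\mu$ is ergodic. The set $\{h>0\}$ is forward invariant and therefore has measure $0$ or $1$.

If its measure is $0$, the support of $\mu$ lies in $\partial\SR$. Each $\psi_t$ maps the support onto itself, so the support lies in $\Gamma$. Lemma~\ref{lem:boundary} and (b) give $\Lambda(\mu)=\alpha(\mu)-\beta(\mu)<0$.

If its measure is $1$, then for $\mu$-almost every $z$,
\[
\frac1t\int_0^t\bar\rho(\psi_sz)\md s=\frac1t\log\frac{h(z)}{h(\psi_tz)} .
\]
The left side tends to $\int\bar\rho\md\mu$ by Birkhoff's theorem, which applies because $\bar\rho$ is bounded above. By Poincar\'e recurrence, the right side tends to zero along a sequence of times. Thus $\Lambda(\mu)=-\beta(\mu)\le-\beta_0<0$.

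\emph{Step 2: a continuous rate function.} For $j\ge1$ and $z\in\R^n$, let
\[
\rho_j(z)=\max\Bigl\{-j,\ \sup_{z'\in\SR}\bigl(\bar\rho(z')-j\|z-z'\|\bigr)\Bigr\}.
\]
These are Lipschitz rate functions, and they decrease to $\bar\rho$ on $\SR$. Hence $\Lambda_j(\mu):=\int\rho_j\md\mu-\beta(\mu)$ decreases to $\Lambda(\mu)$. By subadditivity, $-\beta(\mu)=\inf_{t>0}t^{-1}\int\log\|\Phi_t\|\md\mu$, so each $\Lambda_j$ is upper semicontinuous in the weak-$*$ topology.

The open sets $\{\Lambda_j<0\}$ increase with $j$, and by Step 1 they cover the compact set of invariant measures. Thus $\max_\mu\Lambda_j(\mu)<0$ for some $j$. Fix $\rho=\rho_j$ and apply (E1) to
\[
G(z,t)=\int_0^t\rho(\psi_sz)\md s+\log\|\Phi_t(z)\| .
\]
We obtain $\max_zG(z,t)<0$ for some $t>0$. By subadditivity, a multiple $\tau$ of this time satisfies $e^{G(z,\tau)}\le1/4$ for all $z\in\SR$.

\emph{Step 3: the nonlinear system.} Apply Lemma~\ref{lem:finite} with $T=\tau$ and $\bar d=0$. Since $\rho$ is Lipschitz, there are $\bar r,\eta>0$ such that every maximal $\eta$-solution with $z_0\in\SR$ and $\|y_0\|\le\bar r$ exists on $[0,\tau]$ and satisfies
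\[
e^{A(\tau)}\|y(\tau)\|\le\tfrac12\|y_0\| .
\]
With $\delta=(\log2)/\tau$, this is the inequality in~\eqref{eq:recurrence} at $t=\tau$. The same lemma gives~\eqref{eq:overshoot} for every $M\ge M_1:=2e^{\alpha\tau}C_\tau$.

Take any positive $\alpha_e\le\min\{\delta/(C_hM_1),\ \bar r/\max_{\SR}h\}$. Put $M=\delta/(C_h\alpha_e)$ and $S=\{\|y\|\le\alpha_eh(z)\}$. The derivation of~\eqref{eq:return} uses only the two inequalities just established, so it shows that $x(\tau)\in S$ whenever $x_0\in S$. Hence Definition~\ref{def:wrtf} holds over $S$ for all maximal $\eta$-solutions. This proves (c), and Theorem~\ref{thm:construction} gives (d).
\end{proof}

\begin{proof}[Proof that (c) implies (b)]
Fix $p\in\Gamma$, a unit vector $v$ and $T>0$. For small $s>0$, start~\eqref{eq:fom} at $z_0=p+s\nu(p)$ and $y_0=c\,h(z_0)v\ne0$. This state lies in the domain $S$ of the weighted RTF. Consider the times $t\ge0$ at which
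\[
x(t)\in S,\qquad e^{A(t)+\delta t}\|y(t)\|\le\|y_0\| .
\]
They form a closed set that contains $0$. By~\eqref{eq:recurrence}, each of them is followed by another within time $\tau$. As in Appendix~\ref{app:construction}, one of them lies in $[T,T+\tau]$.

Let $s\to0$ along a sequence for which these times converge. Lemma~\ref{lem:finite}, with horizon $T+\tau$ and $\eta=\bar d=0$, allows us to pass to the limit. Since $\rho\ge\rho_\Gamma$ on $\Gamma$, we get $e^{A_\Gamma(t,p)+\delta t}\|\Phi_t(p)v\|\le1$ for some $t\in[T,T+\tau]$. The functions $\rho_\Gamma$ and $B(\cdot,0)$ are bounded on $\Gamma$, so replacing $t$ by $T$ costs a factor that does not depend on $p$, $v$ or $T$. Therefore
\begin{equation}\label{eq:domination}
e^{A_\Gamma(T,p)}\|\Phi_T(p)\|\le Ce^{-\delta T},\qquad p\in\Gamma,\ T>0 .
\end{equation}
Take logarithms, integrate against $\mu$, divide by $T$, and let $T\to\infty$. This gives $\alpha(\mu)-\beta(\mu)\le-\delta$.
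\end{proof}

\begin{proof}[Proof that (a) implies (b)]
Suppose that $\alpha(\mu)\ge\beta(\mu)$ for an ergodic $\mu$ on $\Gamma$. Then $\alpha(\mu)\ge\beta_0>0$. We construct a state $(z_*,0)$ with $h(z_*)>0$ that is not robustly safe.

For rational $\sigma>0$, let $F^\sigma(x)=F(x)+(0,\sigma y)$. Write $p_t=\psi_tp$ for $p\in\Gamma$. The linearization of $F^\sigma$ along $(p_t,0)$, in the variable $X=(\xi,Y)$, is
\begin{equation}\label{eq:variational}
\dot\xi=Dg(p_t)\xi+Q(p_t,0)Y,\qquad\dot Y=(B(p_t,0)+\sigma I)Y .
\end{equation}
For $p$ in an invariant set of full measure, (E2) holds for $\dot\xi=Dg(p_t)\xi$ and, for every rational $\sigma>0$, for~\eqref{eq:variational} and its $Y$-equation. We take $p$ in this set.

\emph{Step 1: an interior orbit that approaches $\Gamma$ at rate $\alpha(\mu)$.} Let $\vartheta:\R^n\to[0,1]$ be smooth, equal to $1$ near $\Gamma$, and compactly supported in the region where $g$ is $C^2$. The time-one map of $\vartheta g$ is the identity outside a compact set, so it extends to a $C^2$ diffeomorphism of the $n$-sphere. It preserves $\mu$, and we may also assume that (E3) holds at $p$.

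By~\eqref{eq:normal}, the map $\xi\mapsto\nabla h(p_t)^\top\xi$ sends solutions of $\dot\xi=Dg(p_t)\xi$ onto solutions of the scalar equation $\dot u=-\rho_\Gamma(p_t)u$. The exponent of the latter is $-\alpha(\mu)$. By the consequence of (E2), the Oseledets space of the former with this exponent contains a vector transverse to $\partial\SR$. The manifold in (E3) for $\lambda=-\alpha(\mu)$ therefore contains a point at which $h>0$.

The orbit of this point under $\vartheta g$ stays in $\{h>0\}$, because $\nabla h^\top(\vartheta g)\ge-\alpha h$ there. It also approaches $\Gamma$, so from some time on it is an orbit of $g$. Shift the time origin, and $p$ with it. We obtain $z_*$ with $h(z_*)>0$ such that $\bar z(t):=\psi_tz_*$ satisfies
\begin{equation}\label{eq:approach}
\chi\bigl(\bar z(t)-p_t\bigr)\le-\alpha(\mu).
\end{equation}
The bound passes from integer to real times by Gr\"onwall's inequality.

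\emph{Step 2: a tracking mode that decays more slowly.} Fix any $\eta\in(0,1]$ and a rational $\sigma$ with $0<\sigma<\min\{\eta/4,\beta(\mu)\}$. The largest exponent of the $Y$-equation in~\eqref{eq:variational} is
\[
\lambda:=\sigma-\beta(\mu)\in(-\alpha(\mu),0).
\]
Apply the consequence of (E2) to the projection $X\mapsto Y$. It gives a solution $X=(\xi,Y)$ of~\eqref{eq:variational} with
\begin{equation}\label{eq:mode}
\lim_{t\to\infty}\frac1t\log\|X(t)\|=\lim_{t\to\infty}\frac1t\log\|Y(t)\|=\lambda .
\end{equation}

For $|\varepsilon|\le1$, let $x^\varepsilon(t)=(\bar z(t),0)+\varepsilon X(t)$. The curve $(\bar z,0)$ solves $\dot x=F^\sigma(x)$. Hence, for large $t$,
\[
\dot x^\varepsilon-F^\sigma(x^\varepsilon)
=\varepsilon\int_0^1\Bigl[DF^\sigma(p_t,0)-DF^\sigma\bigl((\bar z,0)+s\varepsilon X\bigr)\Bigr]X\md s .
\]
Since $F$ is $C^2$ near $\Gamma\times\{0\}$, the norm of this defect is at most $C|\varepsilon|\,\|X\|(\|\bar z-p_t\|+\|X\|)$. By~\eqref{eq:approach} and~\eqref{eq:mode}, the ratio $\|X\|(\|\bar z-p_t\|+\|X\|)/\|Y\|$ has exponent at most $\lambda<0$. So there is $t_0$, independent of $\varepsilon$, after which $x^\varepsilon$ lies in $\mathcal N_1$ and the defect is at most $(\eta/4)\|\varepsilon Y\|$.

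On $[0,t_0]$, redefine $x^\varepsilon$ as the exact solution of $\dot x=F^\sigma(x)$ that ends at $x^\varepsilon(t_0)$. By continuous dependence, this solution exists for small $|\varepsilon|$, and its initial state tends to $(z_*,0)$ as $\varepsilon\to0$. Fix $\varepsilon_0\in(0,1]$ so that both curves $x^{\pm\varepsilon_0}$ start within distance $\eta$ of $(z_*,0)$. Since $\sigma<\eta/4$, both are $(\eta/2)$-solutions of the original system.

\emph{Step 3: crossing the boundary.} For $T>t_0+1$, choose $\varepsilon\in\{\varepsilon_0,-\varepsilon_0\}$ so that $\varepsilon\nabla h(p_T)^\top\xi(T)\le0$. Apply Lemma~\ref{lem:steer} to $x^\varepsilon$ with $v=\nu(p_T)$. This gives an $\eta$-solution that starts within distance $\eta$ of $(z_*,0)$ and whose position at time $T$ is
\[
\tilde z=\bar z(T)+\varepsilon\xi(T)-c_0\eta\varepsilon_0\|Y(T)\|\nu(p_T).
\]
Expand $h$ at $p_T$, where it vanishes. For large $T$,
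\[
h(\tilde z)\le-c_0\eta\varepsilon_0\|\nabla h(p_T)\|\,\|Y(T)\|+C\|\bar z(T)-p_T\|+C\|X(T)\|^2 .
\]
The gradient is bounded away from zero on $\Gamma$, so the negative term has magnitude $e^{(\lambda+o(1))T}$. The positive terms have exponents at most $-\alpha(\mu)$ and $2\lambda$, and both numbers are smaller than $\lambda$. Hence $h(\tilde z)<0$ for large $T$.

The point $z_*$ was chosen before $\eta$, and $\eta\in(0,1]$ was arbitrary. So $(z_*,0)$ is not robustly safe, and (a) fails.
\end{proof}

\section{Proof of Theorem~\ref{thm:set}}\label{app:set}
\begin{proof}
Suppose that~\eqref{eq:test} holds. By Gr\"onwall's inequality, the $\eta$-solutions that start within distance $\eta$ of $x_0$ converge to $x(\cdot)$ uniformly on $[0,T]$ as $\eta\to0$. For small $\eta$, they are therefore safe on $[0,T]$ and satisfy $h_V>0$ at time $T$. By (d), they remain safe afterwards.

Conversely, let $x_0$ be robustly safe with constant $\eta\in(0,1]$. We first show that $h(z(t))>0$ for all $t$. If $h(z(t))=0$, there are unsafe states arbitrarily close to $x(t)$, because $\nabla h\ne0$. Flowing them backward gives unsafe trajectories that start arbitrarily close to $x_0$, which is impossible.

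If~\eqref{eq:test} fails for every $T$, it follows that
\begin{equation}\label{eq:outside}
0<\alpha_eh(z(t))\le\|y(t)\|,\qquad t\ge0 .
\end{equation}
The trajectory is bounded and $y(t)\to0$. Its $\omega$-limit set is thus a nonempty invariant subset of $\partial\SR\times\{0\}$, and so it lies in $\Gamma\times\{0\}$. Choose $t_j\to\infty$ with $x(t_j)\to(p,0)$ and $p\in\Gamma$, and put $r_j=\|y(t_j)\|>0$. Since (c) holds,~\eqref{eq:domination} lets us fix $T$ such that
\begin{equation}\label{eq:chooseT}
\|\Phi_T(p)\|/\alpha_e<c_0\eta\,e^{-A_\Gamma(T,p)}\|\nabla h(p)\| .
\end{equation}

For large $j$, Lemma~\ref{lem:steer} gives an $\eta$-solution from $x_0$ to $x_j:=x(t_j)-c_0\eta r_j(\nu(p),0)$. Continue it for time $T$ by the flow $\phi_T$ of~\eqref{eq:fom}. The function $h\circ\Pi\circ\phi_T$ is $C^1$ near $(p,0)$. By~\eqref{eq:normal}, its derivative at that point in the direction $(\nu(p),0)$ is $e^{-A_\Gamma(T,p)}\|\nabla h(p)\|$. The mean value theorem gives
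\[
h(\Pi(\phi_Tx_j))=h(z(t_j+T))-c_0\eta r_j\bigl(e^{-A_\Gamma(T,p)}\|\nabla h(p)\|+o(1)\bigr).
\]
By~\eqref{eq:outside} and Lemma~\ref{lem:finite},
\[
h(z(t_j+T))\le\|y(t_j+T)\|/\alpha_e\le r_j\bigl(\|\Phi_T(p)\|+o(1)\bigr)/\alpha_e .
\]
With~\eqref{eq:chooseT}, these estimates give $h(\Pi(\phi_Tx_j))<0$ for large $j$. This contradicts the robust safety of $x_0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:issf}}\label{app:issf}
\begin{proof}
Let $\bar d=\|d\|_\infty$, and let $\eta$ be as in (d). The case $\bar d=0$ is covered by (d), so assume that $\bar d>0$. Let $t_1$ be the first time at which $\|y\|\le\bar d/\eta$. Up to $t_1$, the curve is an $\eta$-solution and hence safe. If $t_1=\infty$, we are done.

Otherwise, choose $T$ with $M_0e^{-\beta_0T}\le1/8$. Choose a compact neighborhood $U$ of $\SR$ so small that Lemma~\ref{lem:finite} applies, that $\|\Phi_T\|\le1/4$ on $U$, and that $\nabla h^\top g\ge-\alpha'h$ on $U\setminus\SR$. If $z(t)\in U$ and $\|y(t)\|+\bar d$ is small, that lemma gives
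\[
\|y(t+T)\|\le\tfrac12\|y(t)\|+(C_T+1)\bar d .
\]
It also gives $\|q\|\le C_T(\|y(t)\|+\bar d)$ on $[t,t+T]$.

For small $d_0$, we can iterate these bounds from $t_1$. They yield $\|y\|,\|q\|\le C\bar d$ for as long as $z$ stays in $U$. During this time, $\dot h\ge-\alpha'h-C\bar d$ almost everywhere on $\{h<0\}$. Since $h(z(t_1))\ge0$, the comparison lemma gives $h\ge-C\bar d/\alpha'$.

Finally, $\max_{\partial U}h<0$. After decreasing $d_0$ once more, the last bound prevents $z$ from reaching $\partial U$, so it holds for all $t\ge t_1$.
\end{proof}

\end{document}
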